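# Minimax Client Selection for Every Arrival and Departure Schedule in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a federated learning (FL) server that may select at most $p$ clients per round from a population whose members arrive, depart and may be malicious. Each update has a bounded gain, which is fixed before the selection and observed only if the client is selected. Expected regret is measured against the best fixed *roster*, a plan that uses each client from its arrival until a retirement time and never occupies more than $p$ slots. We determine the minimax regret of **every** known arrival and departure schedule up to universal constants. It is given by a one-line recursion and attained by an efficient policy, Fed-Clock. We then determine the cost of not knowing the schedule. Over $T$ rounds and against adaptive clients, the best possible worst-case ratio to the known-schedule minimax regret is $\Theta(\sqrt{\ln T})$. The lower bound holds even if all clients arrive together. If clients never depart, the ratio falls to $O(\sqrt{\ln\ln T})$, however they arrive.

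**Index Terms**—Dynamic participating client scenario, federated learning, adversarial semi-bandits, minimax regret.

## I. INTRODUCTION

The membership of an FL system is rarely fixed. Devices enroll during training, stay for a while and disappear. Some hold useful data, others hold corrupted data, and some behave well before they attack. With limited bandwidth, the server must decide whom to train with while it is still finding out who is useful.

Li, Yan and Ding [1] cast this dynamic participating client scenario as a combinatorial bandit. Their Fed-TS framework scores a newcomer by the drift it causes relative to the original clients, and selects newcomers by Thompson sampling. Its regret analysis treats one group of newcomers, fixed success probabilities and a known number of relevant clients. Its experiments go further and include attacks, several insertion times and dropouts, with a loss of accuracy after each insertion.

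These experiments raise two questions. First, how much must a given pattern of arrivals and departures cost under the best possible policy? The costs of separate groups cannot simply be added, because old and new clients compete for the same slots. Second, how much more must be paid when the pattern is not announced?

This paper answers both questions up to constants, for bounded adversarial gains and the roster benchmark of Section IV. The contributions are as follows.

- We associate with each schedule $\sigma$ a number $V(\sigma)$, computed in one forward pass. For every $\sigma$ and $p$, the minimax regret with $\sigma$ known is $\Theta(V(\sigma))$.
- We give a policy that knows the horizon but not the schedule and has regret $O(\sqrt{\ln T})V(\sigma)$ on every schedule. Against adaptive clients, no such policy can improve the order of this factor.
- For schedules without departures, we reduce the factor to $O(\sqrt{\ln\ln T})$. Unannounced departures are therefore provably more costly than unannounced arrivals.
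- We deduce that a client with conditional mean gain at most $-\Delta$ is selected $O(\Delta^{-2}\ln T)$ times in expectation. We also obtain a convergence bound for smooth losses, given bounded updates and a trusted unbiased reference gradient.

## II. RELATED WORK

### A. Client Selection with Irrelevant Clients

Fed-TS builds on multiple-play Thompson sampling, which is asymptotically optimal for a fixed set of stationary Bernoulli arms [2]. FLTrust [3] scores updates by their alignment with a trusted gradient, and we use a score of this kind in Section VI-D. Change-point-aware selection has also been proposed against non-stationary attackers [4]. Our concern is the unavoidable cost of selection as a function of the schedule.

### B. Online Learning with a Changing Set of Arms

For $N\ge 2p$ fixed arms and large $T$, the adversarial semi-bandit rate is $\sqrt{pNT}$ [5]. For sleeping bandits with one play, the regret against the best ranking is $\widetilde O(N\sqrt T)$ [6]. Nguyen and Mehta [7] obtain $O\big(\sqrt{\ln N\sum_tN_t}\big)$ against a single arm over its active rounds, where $N_t$ arms are available at round $t$. Stochastic bandits with arriving arms are studied in [8], [9].

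Our benchmark is a multiple-play version of the *sequences of fresh experts* of Mourtada and Maillard [10], who work with full information. Branching experts [11] are another model of a growing action set. Dying experts [12] compare known and unknown orders of departure under full information. To our knowledge, neither the minimax bandit regret of each individual schedule nor the cost of adapting to it has been determined before.

### C. Techniques Used

The potential function and the self-bounding argument come from Tsallis-INF [13], [14]. Pricing a shared capacity follows Whittle [15]. The trade-off between exploring an arm and tolerating regret against it appears in [16], and adaptive adversaries obstruct adaptation in [17]. The recursion for $V$ is a balancing rule in the spirit of delayed acknowledgment [18]. The testing step in Theorem 2 is the standard one from [19].

## III. DYNAMIC PARTICIPATING CLIENT SCENARIO

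### A. Schedules and Gains

Fix a horizon $T$ and an integer $p\ge1$. A *schedule* $\sigma$ consists of $N\ge1$ clients, where client $i$ stays during the integer interval $[a_i,e_i]\subseteq[1,T]$. Let $\mathcal I_t$ be the set of clients present at round $t$. The schedule has *no departures* if every $e_i=T$.

Round $t$ proceeds as follows.

1. An adversary fixes gains $g_{t,i}\in[-1,1]$ for $i\in\mathcal I_t$. It may use randomness, the schedule and all earlier events.
2. The server sees $\mathcal I_t$ and selects $\mathcal S_t\subseteq\mathcal I_t$ with $|\mathcal S_t|\le p$.
3. The server receives and observes $g_{t,i}$ for each $i\in\mathcal S_t$.

An empty slot has gain zero, which represents relying on the original client group. The server therefore need not know how many newcomers are relevant. For example, the gain may be $+1$ if the path drift of [1] is below a threshold and $-1$ otherwise. The threshold may depend on earlier rounds, but not on the current selection.

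### B. The Load of a Schedule

**Definition 1.** For $t=1,\dots,T$ and $i\in\mathcal I_t$, define recursively

$$
\gamma_i(t)=\sqrt{t-a_i+1}+\sum_{s=a_i}^{t-1}\lambda_s,
\qquad
\lambda_t=\min\Big\{1,\ \frac1p\sum_{i\in\mathcal I_t}\frac1{\gamma_i(t)}\Big\}.
\tag{1}
$$

The *load* of the schedule is $V(\sigma)=p\sum_{t=1}^T\lambda_t$.

One can read $\lambda_t$ as the regret per slot that the server concedes at round $t$. The regret conceded since client $i$ arrived gives the server a tolerance $\gamma_i(t)$ toward that client. Monitoring a client to tolerance $\gamma$ costs about $1/\gamma$ per round, and (1) equates the concession with the total monitoring cost.

## IV. PROBLEM FORMULATION

**Definition 2.** A *roster* $J$ assigns to each client an initial segment $J_i$ of $[a_i,e_i]$, possibly empty, such that every round lies in at most $p$ of the segments.

A roster may use any $p$ or fewer relevant clients, retire a client when it turns malicious, and replace a client by a new arrival. It may not recall a client that it has passed over. Without departures, selecting the best $p$ clients present under any fixed ranking is a roster.

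The regret of a policy $\mathcal A$ on $\sigma$ is

$$
\mathcal R(\mathcal A,\sigma)=\sup_{\text{adversary}}\ \max_J\ 
\mathbb E\Big[\sum_i\sum_{t\in J_i}g_{t,i}-\sum_t\sum_{i\in\mathcal S_t}g_{t,i}\Big].
\tag{2}
$$

This is pseudo-regret: the maximum is outside the expectation, and both terms use the gains of the actual run.

Let $\mathcal R^*(\sigma)=\inf_{\mathcal A}\mathcal R(\mathcal A,\sigma)$, where the policy may know $\sigma$. A policy is *online* if it knows $T$ and $p$ but learns $\mathcal I_t$ only at round $t$. The cost of not knowing the schedule is

$$
\rho(T,p)=\inf_{\mathcal A\text{ online}}\ \sup_\sigma\ \frac{\mathcal R(\mathcal A,\sigma)}{\mathcal R^*(\sigma)}.
$$

Define $\rho_{\rm arr}(T,p)$ in the same way, over schedules without departures.

## V. THE PROPOSED FRAMEWORK

Round $t$ is *idle* if $\lambda_t=1$ and *active* otherwise. In an idle round, Fed-Clock selects no newcomer. Let $n_i(t)$ be the number of active rounds in $[a_i,t]$. Each client has a *debt* $d_i\ge0$, which is zero on arrival and changes only in active rounds.

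### A. Client Participation Phase

In an active round, client $i$ is charged a fee $b_{t,i}>0$ and a common price $\pi_t\ge0$. Its participation probability is

$$
x_{t,i}=\frac{n_i(t)}{\big(\sqrt{n_i(t)}+z_{t,i}\big)^2},
\qquad z_{t,i}=d_i+b_{t,i}+\pi_t.
\tag{3}
$$

The price is the smallest nonnegative number for which $\sum_ix_{t,i}\le p$. Hence

$$
\pi_t\Big(p-\sum_ix_{t,i}\Big)=0.
\tag{4}
$$

The server draws $\mathcal S_t$ by systematic sampling [20]. It lays half-open intervals of lengths $x_{t,i}$ end to end and selects those that meet a uniformly shifted copy of the integers. This gives the marginals (3) and $|\mathcal S_t|\le p$.

### B. Debt Updating Phase

For every present client, the server computes

$$
\hat g_{t,i}=1-\frac{(1-g_{t,i})\mathbb I(i\in\mathcal S_t)}{x_{t,i}},
\qquad d_i\leftarrow\max\{z_{t,i}-\hat g_{t,i},0\}.
\tag{5}
$$

### C. Three Fee Rules

Fix a client $i$ and number its active rounds $n=1,\dots,\bar n$. If $t$ is the $n$-th of them, write

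$$
\gamma_n=\gamma_i(t),\qquad
m_n=\max\Big\{1,\ \frac{|\{k\in\mathcal I_t:a_k\ge a_i\}|}{p}\Big\}.
$$

Let $\ell=2+\log_2T$. The fee is $b_{t,i}=\sqrt{108C_2/C_1}\,\beta_n$, with one of the following choices.

| Rule | Setting | $\beta_n$ | $C_1$ | $C_2$ |
|---|---|---|---|---|
| (a) | known schedule | $\min_{n\le k\le\bar n}\gamma_k/\sqrt{nk}$ | $2$ | $6$ |
| (b) | online | $\gamma_n/n$ | $1+\ln T$ | $1$ |
| (c) | online, no departures | $\min\{\gamma_n/n,\ \ell\sqrt{m_n/n}\}$ | $8+4\ln\ell$ | $10$ |

### D. Summary of the Framework

**Algorithm 1: Fed-Clock.** For $t=1,\dots,T$:

1. Give each arriving client debt zero and compute (1).
2. If $\lambda_t=1$, select no newcomer and go to the next round.
3. Compute the fees and the price, and draw $\mathcal S_t$ with marginals (3).
4. Observe the selected gains and apply (5).

**Complexity:** A round takes $O(|\mathcal I_t|)$ arithmetic operations and the solution of one monotone scalar equation for $\pi_t$. Rule (a) also needs a preliminary backward pass over each stay. At most $p$ newcomers communicate per round.

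## VI. THEORETICAL ANALYSIS

### A. Regret Bounds for Fed-Clock

The first lemma concerns one client, indexed by its active rounds. Write $h_n$ for its fee plus the price.

**Lemma 1.** For any nonnegative fees determined by the schedule, any adversary and any fixed $0\le L\le\bar n$,

$$
\mathbb E\sum_{n\le L}(g_n-h_n)\le
\mathbb E\sum_{n\le\bar n}\Big[x_n(g_n-h_n)+36\sqrt{x_n/n}\Big].
\tag{6}
$$

The proof is in Appendix A.

**Lemma 2.** Rules (a) and (b) on every schedule, and rule (c) on every schedule without departures, satisfy

$$
\sum_{n\le L}\beta_n\le C_1\gamma_L\quad\text{for each client and }1\le L\le\bar n,
\qquad
\sum_{\text{clients}}\ \sum_{n\le\bar n}\frac1{n\beta_n}\le C_2V(\sigma).
\tag{7}
$$

The proof is in Appendix B.

**Theorem 1.** The regret of Fed-Clock is at most

- $222\,V(\sigma)$ under rule (a), for every schedule;
- $64\sqrt{1+\ln T}\,V(\sigma)$ under rule (b), for every schedule;
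- $405\sqrt{2+\ln\ell}\,V(\sigma)$ under rule (c), for every schedule without departures.

The proof is in Appendix C.

### B. Minimax Regret of Every Schedule

**Theorem 2.** For every $T$, $p$ and $\sigma$,

$$
10^{-4}\,V(\sigma)\le\mathcal R^*(\sigma)\le222\,V(\sigma).
$$

The lower bound holds for independent gains whose time-varying means are fixed in advance. The proof is in Appendix D.

**Remark:** Suppose that all clients arrive at round 1, and put $\Lambda_t=\sum_{s\le t}\lambda_s$. Then $\gamma_i(t)\ge\Lambda_t$, so $p\lambda_t\Lambda_t\le|\mathcal I_t|$. Since $\Lambda_T^2\le2\sum_t\lambda_t\Lambda_t$,

$$
V(\sigma)\le\sqrt{2p\sum_t|\mathcal I_t|}.
\tag{8}
$$

If in addition nobody departs, (1) gives $V\le\min\{pT,2N\sqrt T\}$ and $V\ge T\min\{p,N/(\sqrt T+V/p)\}$. Thus $V$ has order $\min\{pT,\sqrt{pNT},N\sqrt T\}$, and the classical rate is the special case of a static population.

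### C. The Cost of an Unannounced Schedule

**Theorem 3.** Let $T\ge256$ and $p\ge1$. For every online policy $\mathcal A$, there is a schedule $\sigma$ in which all clients arrive at round 1 and

$$
\mathcal R(\mathcal A,\sigma)\ge\frac{\sqrt{\lfloor\log_{16}T\rfloor}}{64}\,V(\sigma).
$$

Consequently, uniformly in $p$,

$$
\rho(T,p)=\Theta\big(\sqrt{\ln T}\big),
\qquad
\rho_{\rm arr}(T,p)=O\big(\sqrt{\ln\ln T}\big).
$$

The proof is in Appendix E.

**Remark:** The lower bound uses a simple adaptive attack. A client helps slightly if it will stay and harms slightly if it is about to leave. It also withholds its contribution before the server gathers enough evidence to profit from it. The server must then either screen clients that mostly leave or forgo the gains of those that remain.

### D. Biased Participation and Convergence Analysis

**Corollary 1.** Suppose that, in every round of its stay, a client's mean gain given the past is at most $-\Delta<0$. Under any of the three rules, its expected number of selections is at most $1296(1+\ln T)/\Delta^2$, whatever the other clients do.

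**Assumption 1.** The target loss $F$ is $L_F$-smooth and bounded below. At round $t$, the original group supplies $\mathbf v_t$ with conditional mean $\nabla F(\mathbf w_t)$, and each present client holds an update $\mathbf v_{t,i}$. All these vectors have norm at most $G$. Given the past, $\mathbf v_t$, the collection $(\mathbf v_{t,i})_i$ and the server's draw are mutually independent.

Use the gains $g_{t,i}=\langle\mathbf v_t,\mathbf v_{t,i}\rangle/G^2$ and the aggregation rule

$$
\mathbf w_{t+1}=\mathbf w_t-\eta\Big(\mathbf v_t+\frac1p\sum_{i\in\mathcal S_t}\mathbf v_{t,i}\Big).
$$

**Corollary 2.** Under Assumption 1, let $\mathcal R$ be the applicable bound of Theorem 1. For every $\eta>0$ and every roster $J$,

$$
\frac1T\sum_t\mathbb E\Big[\|\nabla F(\mathbf w_t)\|^2+\frac1p\sum_{i:t\in J_i}\langle\nabla F(\mathbf w_t),\mathbf v_{t,i}\rangle\Big]
\le\frac{F(\mathbf w_1)-\inf F}{\eta T}+2L_F\eta G^2+\frac{G^2\mathcal R}{pT}.
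$$

Both corollaries are proved in Appendix F.

**Remark:** The empty roster gives a stationarity bound with no restriction on the fraction of malicious newcomers. Other rosters show that the server also retains the descent offered by useful newcomers, up to the last term. We do not claim that this optimization rate is minimax.

## VII. CONCLUSION

For bounded adversarial gains and the roster benchmark, the recursion (1) gives the minimax regret of every known schedule up to constants. Against adaptive clients, hiding the schedule costs a worst-case factor of order $\sqrt{\ln T}$. Without departures it costs at most order $\sqrt{\ln\ln T}$. We have not determined whether that last factor can be made constant, or whether Theorem 3 holds for non-adaptive clients. The constants are not optimized, and the policy has not been evaluated empirically.

## APPENDIX

Throughout, $V=V(\sigma)$.

### A. Proof of Lemma 1

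Define

$$
\Phi_n(z)=\begin{cases}n/(\sqrt n+z),&z\ge0,\\ \sqrt n-z,&z<0.\end{cases}
$$

This function is nonnegative, convex and continuously differentiable, with $\Phi_n'(z_n)=-x_n$. Let $d_n$ be the debt before the $n$-th active round, so that $d_1=0$ and $z_n=d_n+h_n$. Put

$$
u_n=\sqrt{x_n/n}=\frac1{\sqrt n+z_n},\qquad y_n=z_n-\hat g_n,\qquad r_n=d_{n+1}-y_n\ge0.
$$

Convexity gives

$$
\Phi_n(z_n)+x_nh_n\le\Phi_n(d_n).
\tag{9}
$$

For $n=1$, we use instead that the left side equals $u_1+z_1u_1^2\le2u_1$.

Condition on the past and on the current gains. Then $\mathbb E\hat g_n=g_n$. With $Y=1-g_n\in[0,2]$,

$$
\mathbb E\hat g_n^2=1-2Y+Y^2/x_n\le1+2Y(1/x_n-1)\le4/x_n.
$$

Since $\hat g_n\le1$, we have $y_n\ge z_n-1$. Every $\xi\ge\max\{z_n-1,0\}$ satisfies $1/(\sqrt n+\xi)\le2u_n$. Thus $\Phi_n''\le16x_nu_n$ almost everywhere between $z_n$ and $y_n$, and

$$
\Phi_n(y_n)\le\Phi_n(z_n)+x_n\hat g_n+8x_nu_n\hat g_n^2.
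$$

The definition of $\Phi$ also gives

$$
\Phi_{n+1}(d_{n+1})+r_n=\Phi_{n+1}(y_n)
\le\Phi_n(y_n)+\frac1{\sqrt n+\max\{y_n,0\}}
\le\Phi_n(y_n)+2u_n.
$$

Take expectations, apply (9) and telescope to obtain

$$
\mathbb E\sum_{n\le\bar n}r_n\le\mathbb E\sum_{n\le\bar n}\big[x_n(g_n-h_n)+34u_n\big]+2\mathbb Eu_1.
$$

Finally, $d_{n+1}=d_n+h_n-\hat g_n+r_n$ implies

$$
\sum_{n\le L}(\hat g_n-h_n)=\sum_{n\le L}r_n-d_{L+1}\le\sum_{n\le\bar n}r_n.
$$

Taking expectations proves (6). ∎

### B. Proof of Lemma 2

Each sequence $\gamma_n$ is nondecreasing. In an active round, $\sum_i1/\gamma_i(t)=p\lambda_t$. Therefore

$$
\sum_{\text{clients}}\ \sum_{n\le\bar n}\frac1{\gamma_n}\le V.
\tag{10}
$$

*Rule (a).* Taking $k=L$ in the minimum gives $\sum_{n\le L}\beta_n\le2\gamma_L$. Monotonicity gives

$$
\frac{\sqrt k}{\gamma_k}\le2\sum_{k/2\le r\le k}\frac1{\sqrt r\,\gamma_r}.
$$

Hence

$$
\sum_n\frac1{n\beta_n}
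=\sum_n\frac1{\sqrt n}\max_{n\le k\le\bar n}\frac{\sqrt k}{\gamma_k}
\le2\sum_r\frac1{\sqrt r\,\gamma_r}\sum_{n\le2r}\frac1{\sqrt n}
\le4\sqrt2\sum_r\frac1{\gamma_r}.
$$

Now apply (10).

*Rule (b).* The first bound in (7) follows from the harmonic sum, and the second is (10).

*Rule (c), first bound.* Let $n<k$. The clients counted in $m_n$ never depart, and their tolerances never exceed that of client $i$. If there are $M$ of them, each of the active rounds $n,\dots,k-1$ has $\lambda\ge M/(p\gamma_k)$. Thus $\gamma_k^2\ge(k-n)M/p$. Since also $\gamma_k^2\ge k$,

$$
(k-n)m_n\le\gamma_k^2.
\tag{11}
$$

Group the indices $n\le L$ according to the interval $(2^{-r-1}\gamma_L,2^{-r}\gamma_L]$, $r\ge0$, that contains $\gamma_n$. Let $k$ be the last index of a group.

For $n\le k/\ell^2$, (11) gives $m_n\le2\gamma_k^2/k$. The terms $\ell\sqrt{m_n/n}$ over these indices sum to at most $2\sqrt2\gamma_k$. Over $k/\ell^2<n\le k$, the terms $\gamma_n/n$ sum to at most $(1+2\ln\ell)\gamma_k$. Each group thus contributes at most $(4+2\ln\ell)\gamma_k$, and all groups together contribute at most $(8+4\ln\ell)\gamma_L$.

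*Rule (c), second bound.* We have

$$
\frac1{n\beta_n}=\max\Big\{\frac1{\gamma_n},\frac1{\ell\sqrt{nm_n}}\Big\}.
$$

Call client $i$ *exceptional* at active round $t$ if the second term is larger. The other terms total at most $V$ by (10).

Put $c_i(t)=\sum_{s=a_i}^{t-1}\lambda_s$. The interval $[a_i,t]$ contains at most $c_i(t)$ idle rounds, so $\gamma_i(t)\le\sqrt{n_i(t)}+2c_i(t)$. An exceptional client has $\gamma_i(t)>2\sqrt{n_i(t)}$, and therefore $\gamma_i(t)\le4c_i(t)$.

Suppose that $Q_{t,j}\ge1$ exceptional clients have $2^j\le n_i(t)<2^{j+1}$, and let $\Gamma_{t,j}$ be their largest tolerance. The $r$-th youngest of them has $m_n\ge r/p$. Their total contribution is thus at most

$$
\frac2\ell\sqrt{\frac{pQ_{t,j}}{2^j}}
\le\frac1\ell\Big(\frac{Q_{t,j}}{\Gamma_{t,j}}+\frac{p\Gamma_{t,j}}{2^j}\Big).
$$

By (10), $\sum_{t,j}Q_{t,j}/\Gamma_{t,j}\le V$. For fixed $j$, a term $\lambda_s$ can occur in such a client's $c_i(t)$ only in the first $2^{j+1}$ active rounds after $s$. Hence $\sum_t\Gamma_{t,j}\le4\cdot2^{j+1}V/p$. There are at most $\ell$ values of $j$, so the whole sum is at most $V+V/\ell+8V\le10V$. ∎

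### C. Proof of Theorem 1

Fix a roster. For a nonempty $J_i$, let $t_i$ be its last round, $L=|J_i|$ and $c=\sum_{s=a_i}^{t_i-1}\lambda_s$. Then

$$
\sum_{t\in J_i}\frac1{\gamma_i(t)}\ge\frac L{\sqrt L+c}\ge\sqrt L-c,
$$

so $\gamma_i(t_i)\le\sum_{t\in J_i}(2\lambda_t+1/\gamma_i(t))$. At most $p$ segments contain $t$, and all tolerances are at least one. Hence $\sum_{i:t\in J_i}1/\gamma_i(t)\le p\lambda_t$, and

$$
\sum_{i:J_i\ne\emptyset}\gamma_i(t_i)\le3V.
\tag{12}
$$

Each idle round contributes regret at most $p=p\lambda_t$, for a total of at most $V$. For the active rounds, sum (6) over the clients, with $L$ equal to the number of active rounds in $J_i$. The price terms at round $t$ equal

$$
\pi_t\Big(|\{i:t\in J_i\}|-\sum_ix_{t,i}\Big),
$$

which is nonpositive by (4). Also, $36\sqrt{x/n}-bx\le324/(nb)$ for all $x\ge0$. With sums over active rounds, the regret is therefore at most

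$$
V+\sum_i\sum_{t\in J_i}b_{t,i}+\sum_t\sum_{i\in\mathcal I_t}\frac{324}{n_i(t)b_{t,i}}.
$$

Put $\kappa=\sqrt{108C_2/C_1}$. By (7) and (12), this is at most

$$
(1+3C_1\kappa+324C_2/\kappa)V\le64\sqrt{C_1C_2}\,V.
$$

Substituting the three pairs $(C_1,C_2)$ finishes the proof. ∎

### D. Proof of Theorem 2

The upper bound is Theorem 1. For the lower bound, we turn (1) into a fractional roster and hide a random rounding of it in the gains.

*Step 1: a packing problem.* Consider the pairs $(i,j)$ with $j\ge0$ and $2^j\le e_i-a_i+1$. Let $I_{ij}$ be the first $2^j$ rounds of client $i$'s stay, and put $\varphi_j(q)=\min\{q2^j,\sqrt{q2^j}\}$. Define

$$
U=\max\Big\{\sum_{i,j}\varphi_j(q_{ij}):\ q_{ij}\in[0,1],\ \sum_{(i,j):t\in I_{ij}}q_{ij}\le p\ \text{ for all }t\Big\}.
\tag{13}
$$

We show that $U\ge V/4$. For a set $I$ of rounds, write $\lambda(I)=\sum_{t\in I}\lambda_t$, and likewise for other sequences. The objective is concave, and $q=0$ satisfies the capacity constraints strictly. Lagrange duality gives $y_t\ge0$ such that

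$$
U=p\sum_ty_t+\sum_{i,j}M_{ij},\qquad
M_{ij}=\max_{q\in[0,1]}\{\varphi_j(q)-q\,y(I_{ij})\}\ge0.
$$

Call round $t$ *covered* if $y([a_i,t])>\lambda([a_i,t])/4$ for some $i\in\mathcal I_t$. Take the last covered round and such an interval, then repeat to the left of that interval. This produces disjoint intervals containing all covered rounds. The covered rounds therefore contribute at most $4p\sum_ty_t$ to $V$.

Now let $t$ be uncovered, let $i\in\mathcal I_t$, and choose $j$ with $2^j\le t-a_i+1<2^{j+1}$. Put $\Gamma=\min\{\gamma_i(t),2^j\}$, so that $2^{j/2}\le\Gamma\le2^j$. Since $\lambda([a_i,t])\le\min\{\gamma_i(t),2^{j+1}\}$, we have $y(I_{ij})\le\Gamma/2$. The choice $q=2^j/\Gamma^2\le1$ gives

$$
M_{ij}\ge\frac{2^j}{2\Gamma}\ge\frac{2^j}{2\gamma_i(t)}.
$$

Each pair $(i,j)$ arises from at most $2^j$ rounds, and $p\lambda_t\le\sum_i1/\gamma_i(t)$. The uncovered rounds thus contribute at most $2\sum M_{ij}$ to $V$. Hence $V\le4U$.

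*Step 2: pruning.* Fix a maximizer of (13). Call $(i,j)$ *principal* if $q_{ij}>0$ and $q_{ij}>q_{ik}$ for every $k>j$.

Any other pair with $q_{ij}>0$ has a principal pair $(i,k)$ with $k>j$ and $q_{ik}\ge q_{ij}$. For this pair, $\varphi_j(q_{ij})\le2^{(j-k)/2}\varphi_k(q_{ik})$. Summing the geometric series gives

$$
U':=\sum_{\text{principal}}\varphi_j(q_{ij})\ge U/4\ge V/16.
$$

From now on, all pairs are principal. Define

$$
Z_{ij}=\frac{\varphi_j(q_{ij})}{q_{ij}}=\min\Big\{2^j,\sqrt{2^j/q_{ij}}\Big\}.
$$

For $j<k$ we have $q_{ij}>q_{ik}$, so $Z_{ij}\le2^{(j-k)/2}Z_{ik}$. Therefore

$$
\sum_{j<k}Z_{ij}\le3Z_{ik}.
\tag{14}
$$

*Step 3: the gains.* Let $\theta=1/64$, and *mark* each pair independently with probability $\theta q_{ij}$. Its *window* is the second half of $I_{ij}$, or the single round of $I_{i0}$ when $j=0$. The windows of one client are disjoint.

Put $\Delta_{ij}=Z_{ij}/2^{j+1}\le1/2$. Given the marks, the gains of client $i$ in this window are independent signs. Their mean is $\Delta_{ij}$ if the pair is marked and $-\Delta_{ij}/12$ otherwise. All other gains are zero.

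*Step 4: a good roster.* A marked pair $(i,j)$ is *admitted* if $I_{ij}$ meets at most $p-1$ other marked intervals of equal or greater length. Each such interval contains an endpoint of $I_{ij}$. By (13), their expected number is at most $2\theta p$. By Markov's inequality, a marked pair is admitted with probability at least $1-2\theta$.

No round lies in more than $p$ admitted intervals, since otherwise a shortest one would not be admitted. Taking $J_i$ to be the longest admitted interval of client $i$, if there is one, therefore defines a roster.

A marked window has total mean at least $Z_{ij}/4$, and an unmarked window has total mean at least $-Z_{ij}/24$. By (14), the mean gain over $J_i$ is at least $\frac18\sum_{j\text{ admitted}}Z_{ij}$. The roster's expected gain is thus at least

$$
\theta(1-2\theta)U'/8.
\tag{15}
$$

*Step 5: the gain of any policy.* Fix a pair, drop its subscripts, and condition on all other marks. Let $\nu\le2^j$ count the selections of the client in the window. Let $\mathbb E_1$ and $\mathbb E_0$ denote expectation with and without the mark.

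The divergence of one unmarked observation from a marked one is at most $(13/12)^2\Delta^2/(1-\Delta^2)\le2\Delta^2$. The chain rule and Pinsker's inequality give

$$
\mathbb E_1\nu\le\mathbb E_0\nu+2^j\Delta\sqrt{\mathbb E_0\nu}
=\mathbb E_0\nu+\frac Z2\sqrt{\mathbb E_0\nu}.
$$

Since $(1-\theta)/12-\theta\ge1/16$, the policy's expected gain from the window is

$$
\Delta\Big(\theta q\,\mathbb E_1\nu-\frac{1-\theta q}{12}\mathbb E_0\nu\Big)
\le\Delta\Big(\frac{\theta qZ}2\sqrt{\mathbb E_0\nu}-\frac{\mathbb E_0\nu}{16}\Big)
\le\Delta\theta^2q^2Z^2\le\frac{\theta^2qZ}2.
$$

The last step uses $qZ^2\le2^j$. The policy's total expected gain is therefore at most $\theta^2U'/2$.

Subtracting this from (15), the regret averaged over the marks is at least $U'/576\ge V/9216$. Some fixed choice of marks attains this value, and that choice fixes both the means and the roster. ∎

### E. Proof of Theorem 3

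*The schedule.* Let $K=\lfloor\log_{16}T\rfloor\ge2$ and $Z=4^{K-3}$. There are $K$ consecutive stages, and stage $k$ has $4^kZ$ rounds. Their total length is at most $16^K\le T$.

At round 1, $N=p4^K/2$ clients arrive. Each client has $K$ marks, all independent and each positive with probability $1/4$. A client departs at the end of the first stage whose mark is negative, or after stage $K$ if there is none. A client with $K$ positive marks is a *finalist*.

*The gains.* Put $H_k=4^{k-1}$ and $\Delta_k=1/(4H_k)$. In stage $k$, a present client's gains are fresh signs with mean $+\Delta_k$ or $-\Delta_k$, according to its $k$-th mark. Let $Y$ be the sum of the gains that the server has observed from this client in the current stage. Once $Y=H_k$, the client *stops*, and its gains are zero for the rest of the stage.

*The server's gain.* Fix a client $i$ and a stage $k$, and condition on the client being present. Write $\Delta=\Delta_k$ and $H=H_k$. Let $\mathbb P_\pm$ be the law given its $k$-th mark, let $\nu$ count its selections in the stage before it stops, and put $f_{ik}=\mathbb P_+(\text{the client stops in stage }k)$.

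Until the stage ends, this mark affects the server's history only through the observed signs of client $i$. The likelihood ratio of that history is therefore

$$
\frac{d\mathbb P_+}{d\mathbb P_-}
=\Big(\frac{1+\Delta}{1-\Delta}\Big)^Y
\le\exp\Big(\frac{2\Delta H}{1-\Delta}\Big)\le e^{2/3}<2.
$$

Summing selection probabilities over the stage gives $\mathbb E_+\nu\le2\mathbb E_-\nu$.

Under $\mathbb P_+$, each counted selection increases $\max\{Y,0\}^2$ by at most $1+2H\Delta=3/2$ in conditional expectation. Hence $H^2f_{ik}\le\frac32\mathbb E_+\nu$. The server's expected gain from this client and stage is

$$
\Delta\Big(\frac14\mathbb E_+\nu-\frac34\mathbb E_-\nu\Big)
\le-\frac\Delta8\mathbb E_+\nu\le-\frac{H_kf_{ik}}{48}.
$$

The client is present in stage $k$ with probability $1/H_k$. The server's total expected gain is thus at most

$$
-\frac1{48}\sum_{i,k}f_{ik}.
\tag{16}
$$

*The roster's gain.* If there are at most $p$ finalists, use all of them throughout their stays. Otherwise use the empty roster. This roster depends only on the marks.

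The expected number of finalists is $p/2$. Given that a client is a finalist, Markov's inequality shows that there are at most $p-1$ others with probability at least $1/2$. The roster therefore uses at least $p/4$ clients in expectation.

In a stage, a finalist's conditional mean gains sum to $Z$ if it does not stop, and to a nonnegative number otherwise. Later marks are independent of the history through stage $k$. So client $i$ is a finalist and stops in stage $k$ with probability $4^{-K}f_{ik}$. The roster's expected gain is at least

$$
\frac{pKZ}4-Z4^{-K}\sum_{i,k}f_{ik}=\frac{pKZ}4-\frac1{64}\sum_{i,k}f_{ik}.
\tag{17}
$$

By (16) and (17), the regret averaged over the marks is at least $pKZ/4$.

*The load.* We have

$$
\mathbb E\sum_t|\mathcal I_t|=\sum_{k=1}^KN4^{1-k}4^kZ=128pKZ^2.
$$

By (8) and Jensen's inequality, $\mathbb EV\le16pZ\sqrt K$. The average of the regret minus $\sqrt K\,V/64$ is therefore nonnegative, and some fixed choice of marks proves the first claim.

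Together with $\mathcal R^*\le222V$, this gives the lower bound on $\rho$. The upper bounds on $\rho$ and $\rho_{\rm arr}$ follow from rules (b) and (c) of Theorem 1 and $\mathcal R^*\ge10^{-4}V$. ∎

### F. Proofs of Corollaries 1 and 2

Let $X=\mathbb E\sum_nx_n$ be the client's expected number of selections. Apply (6) with $L=0$. Since $h_n\ge0$, the Cauchy–Schwarz inequality gives

$$
\Delta X\le36\,\mathbb E\sum_n\sqrt{x_n/n}\le36\sqrt{X(1+\ln T)}.
$$

This proves Corollary 1.

For Corollary 2, the update direction has norm at most $2G$. Smoothness and Assumption 1 give

$$
\mathbb EF(\mathbf w_{t+1})\le\mathbb EF(\mathbf w_t)
-\eta\,\mathbb E\Big[\|\nabla F(\mathbf w_t)\|^2+\frac{G^2}p\sum_{i\in\mathcal S_t}g_{t,i}\Big]+2L_F\eta^2G^2.
$$

Sum over $t$ and use (2) to replace the selected gains by the roster's gains, at a cost of $\mathcal R$. Finally substitute $G^2\mathbb Eg_{t,i}=\mathbb E\langle\nabla F(\mathbf w_t),\mathbf v_{t,i}\rangle$. ∎
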